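\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Limits of the Product Rule with Freely Chosen Descriptors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Keywords:} Classification; Product Rule; Gaussian Classifiers; Lower Bounds.

\begin{abstract}
A product of Gaussian classifiers is optimal when their descriptors are jointly normal and
uncorrelated in every class. We ask how much of this survives for $K$ arbitrary Gaussian classes
in $\R^d$, if one may choose any number of linear descriptors of dimension at most $m$.
We prove that
(1)~suitable scalar descriptors always retain a fraction of order $1/K^2$ of the error exponent of
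the MAP classifier;
(2)~this is best possible, and for large $d$ and all $m\le d/2$ the worst-case fraction is of exact
order $1/K^2+m/(Kd)$;
(3)~in every dimension $d\ge2$ there are problems on which the MAP classifier is almost always right
and every product rule with $m<d$ is almost always wrong.
\end{abstract}

%------------------------------------------------------------------
\section{Introduction}
%------------------------------------------------------------------

The \emph{product rule} combines classifiers by multiplying their confidences, and its usual
justification is conditional independence \cite{Kittler}. Cicconet \cite[Fact 3]{Cicconet} notes
that, for Gaussian classes with uncorrelated descriptors, it agrees with the Gaussian classifier on
the concatenated vector. He proposes this as a way around the curse of dimensionality, since no
classifier has to handle more than one descriptor.

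The hypothesis concerns the descriptors as much as the data, so one may hope to remove it by
choosing better descriptors. For two classes this works perfectly. Two covariance matrices can be
diagonalized simultaneously \cite{Fukunaga}, after which the product of $d$ scalar classifiers is
the MAP (maximum a posteriori) classifier. For more classes, one can learn a basis in which the
covariances are nearly diagonal \cite{Gales}, or in which the product classifies well
\cite{Hofmeyr}. One can also multiply many overlapping marginals, as in composite likelihood
\cite{Lindsay}.

Two theoretical results are closest to ours. For two classes with a common covariance, Bickel and
Levina \cite{BL} bound the loss of the product over the \emph{given} coordinates in terms of a
condition number. Deb, Mukhopadhyay and Dutta \cite{Deb} show that the product over \emph{random}
projections has vanishing error, for a fixed number of classes with spiked covariances and
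divergences proportional to the dimension. We know of no earlier bound on the error exponent of
the \emph{best} choice of descriptors for general Gaussian classes.

Here we find that exponent up to an absolute factor. Consider the problems with $K$ Gaussian classes
in $\R^d$ and MAP error at most $\eps\le1/2$. Let $\Psi(\eps)$ be the supremum, over these problems,
of the infimum of the error over product rules with linear descriptors of dimension at most $m$.
For $m\le d/2$ and $d\ge\max\{K,10^4\log(1/\eps)\}$, Facts~\ref{f:upper} and~\ref{f:lower} give
\begin{equation}\label{eq:main}
c\,\eps^{C\alpha}\ \le\ \Psi(\eps)\ \le\ K(2K\eps)^{\alpha/12},
\qquad \alpha=\frac1{K^2}+\frac{m}{Kd},
\end{equation}
with absolute constants $c,C>0$. Fact~\ref{f:total} shows that, if $K$ is unrestricted, even
descriptors of dimension $d-1$ can fail completely.

Our examples use two known ideas. The first is the Wronskian count behind the subspace designs of
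Guruswami and Kopparty \cite{GK}. The second is the extremal case of the Kantorovich inequality
used in \cite{BL}, in which a weak signal, counted too often, drowns a strong one. The first lets
us force the second on all choices of descriptors at once.

%------------------------------------------------------------------
\section{Theoretical Facts}
%------------------------------------------------------------------

\begin{definition}\label{d:rule}
A \emph{Gaussian problem} has $K\ge2$ equally likely classes and a feature vector $X\in\R^d$ with law
$N(\mu_k,\Sigma_k)$ in class $k$, each $\Sigma_k$ being positive definite. The error probability of
its MAP classifier is denoted by $R^*$.

A \emph{descriptor} of dimension $n\ge1$ is an $n\times d$ matrix $B$ of rank $n$, and $p_{B,k}$ is
the density of $BX$ in class $k$. A \emph{product rule of width $m$} assigns to $x$ a class that
maximizes
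\[
G_k(x)=\beta_k+\sum_{i=1}^N w_i\log p_{B_i,k}(B_ix),
\]
where $B_1,\dots,B_N$ are descriptors of dimension at most $m$, $w_i>0$ and $\beta_k\in\R$.
The rule is \emph{plain} if all $w_i=1$ and all $\beta_k=0$.
\end{definition}

The number $N$ is unrestricted, descriptors may overlap or repeat, and all choices may depend on
the problem. Our positive result uses only plain rules, while our negative results hold for all
rules. In particular, through the constants $\beta_k$, they cover Gaussian confidences with the
normalizing factor left out, as in \cite[Fact 2]{Cicconet}.

\begin{definition}\label{d:bhat}
For a pair of classes $e=\{j,k\}$ and a descriptor $B$, the \emph{Bhattacharyya distance} is
$b_e(B)=-\log\int\sqrt{p_{B,j}\,p_{B,k}}$. By the standard formula \cite{Fukunaga}, it is the sum of
the nonnegative terms
\[
u_e(B)=\frac14\max_{f}\frac{(f^\top(\mu_j-\mu_k))^2}{f^\top(\Sigma_j+\Sigma_k)f},\qquad
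v_e(B)=\frac12\log\frac{\det\frac12(A_j+A_k)}{\sqrt{\det A_j\det A_k}},
\]
where $f\ne0$ ranges over the row space of $B$ and $A_l=B\Sigma_lB^\top$.
When $B$ is the identity we write $b_e,u_e,v_e$.
\end{definition}

These quantities depend only on the row space of $B$. If $\lambda_i$ are the eigenvalues of
$A_j^{-1}A_k$, then
\[
v_e(B)=\sum_i\varphi(\lambda_i),\qquad \varphi(\lambda)=\frac12\log\frac{1+\lambda}{2\sqrt\lambda}.
\]
The function $\varphi$ increases on $[1,\infty)$ and satisfies $\varphi(\lambda)=\varphi(1/\lambda)$.
In the next three facts we fix a Gaussian problem and a width $1\le m\le d$, and put
$\eta=\max\{1/(2K),\,m/d\}$.

\begin{fact}\label{f:pair}
For each pair $e$ there is a descriptor $F_e$ with $v_e(F_e)\ge\eta v_e$ such that either $F_e$ has
dimension at most $m$, or the coordinates of $F_eX$ are independent in each of the $K$ classes.
\end{fact}

\begin{proof}
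We may suppose $v_e>0$. Let $e=\{j,k\}$, and take a basis $g_1,\dots,g_d$ that is orthonormal for
$\Sigma_j$ and orthogonal for $\Sigma_k$, with $\lambda_i=g_i^\top\Sigma_kg_i$ nonincreasing.
If $\eta=m/d$, use as rows the $m$ vectors $g_i$ with the largest $\varphi(\lambda_i)$.

Otherwise $\eta=1/(2K)$. Let $\lambda_1,\dots,\lambda_p$ be the values above $1$. Exchanging $j$
and $k$ if necessary, we may suppose $\sum_{i\le p}\varphi(\lambda_i)\ge v_e/2$.
For $t=0,\dots,\lceil p/K\rceil-1$, choose a nonzero $f_t$ in the span of $g_1,\dots,g_{tK+1}$ such that
\[
f_t^\top\Sigma_lf_{t'}=0\qquad\text{for all $t'<t$ and all classes $l$.}
\]
This is possible because there are only $tK$ linear conditions. Let $F_e$ have rows $f_t$. Every
$F_e\Sigma_lF_e^\top$ is diagonal with positive diagonal, and
$f_t^\top\Sigma_kf_t/f_t^\top\Sigma_jf_t\ge\lambda_{tK+1}$. Therefore
\[
v_e(F_e)\ge\sum_t\varphi(\lambda_{tK+1})\ge\frac1K\sum_{i\le p}\varphi(\lambda_i)\ge\frac{v_e}{2K}.
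\qedhere
\]
\end{proof}

Simply averaging over the pairs would cost a further factor of order $K^2$. The next fact reduces
this to $K-1$, because a descriptor that separates one pair must also help with others.

\begin{fact}\label{f:share}
There is a probability vector $(q_e)$ on the pairs such that, for every pair $e'$,
\[
\sum_e q_e\,v_{e'}(F_e)\ \ge\ \frac{\eta}{K-1}\,v_{e'} .
\]
\end{fact}

\begin{proof}
We first bound $v_{e'}(F_e)$ below by a squared Euclidean distance; for the two properties of $v$
used in this step, see also \cite{Sra}. With $t=\log(\lambda/\lambda')$ and $a_n=(2n-1)\pi$,
\[
\varphi(\lambda/\lambda')=\frac12\log\cosh\frac t2
=\frac12\sum_{n\ge1}\log\Big(1+\frac{t^2}{a_n^2}\Big)
=\sum_{n\ge1}\int_0^\infty(1-\cos t\xi)\exp(-a_n\xi)\frac{d\xi}{\xi}.
\]
Since $2(1-\cos t\xi)=|\lambda^{\mathrm i\xi}-\lambda'^{\,\mathrm i\xi}|^2$, this is the squared
distance between images of $\lambda$ and $\lambda'$ in a Hilbert space.

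Fix $e=\{j,k\}$ and change the basis of the row space of $F_e$ so that $F_e\Sigma_jF_e^\top=I$.
Let $\lambda_{l,1}\ge\lambda_{l,2}\ge\cdots$ be the eigenvalues of $A_l=F_e\Sigma_lF_e^\top$, and put
\[
D_e(\{l,l'\})=\sum_i\varphi(\lambda_{l,i}/\lambda_{l',i}).
\]
By the above, $D_e$ lists the squared distances between $K$ points of a Euclidean space.
Fiedler's inequality \cite{Fiedler} states that
$\det(A_l+A_{l'})\ge\prod_i(\lambda_{l,i}+\lambda_{l',i})$ for positive definite matrices whose
eigenvalues are listed in the same order. Hence $v_{e'}(F_e)\ge D_e(e')$ for all $e'$.
Also $D_e(e)=v_e(F_e)\ge\eta v_e$, because $A_j=I$.

Let $\mathcal E$ be the set of pairs with $v_e>0$, which we may suppose nonempty. By the minimax
theorem, it is enough to show that for every probability vector $\pi$ on $\mathcal E$ there is
$e\in\mathcal E$ with
\begin{equation}\label{eq:dual}
\sum_{e'\in\mathcal E}\omega_{e'}D_e(e')\ge\frac{\eta}{K-1},\qquad\text{where }\omega_{e'}=\pi_{e'}/v_{e'}.
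\end{equation}
For $e=\{j,k\}$, let $y_e\in\R^K$ be the difference of the $j$th and $k$th unit vectors. Put
$L=\sum_{e\in\mathcal E}\omega_ey_ey_e^\top$, with pseudoinverse $L^+$. As in Foster's identity for
electrical networks \cite{Foster},
\[
\sum_e\omega_e\,y_e^\top L^+y_e=\operatorname{rank}L\le K-1=(K-1)\sum_e\omega_ev_e .
\]
So some $e$ with $\omega_e>0$ has $y_e^\top L^+y_e\le(K-1)v_e$. This $y_e$ lies in the range of $L$,
and Cauchy--Schwarz gives $(y_e^\top g)^2\le(K-1)v_e\,g^\top Lg$ for all $g\in\R^K$. Summing over the
coordinates of the $K$ points that realize $D_e$, we get
\[
\eta v_e\le D_e(e)\le(K-1)v_e\sum_{e'\in\mathcal E}\omega_{e'}D_e(e'),
\]
which is \eqref{eq:dual}.
\end{proof}

\begin{fact}\label{f:upper}
Let $1/\kappa=K/\eta+\lceil K^2/(2m)\rceil$. There is a plain product rule of width $m$ such that
\begin{equation}\label{eq:pairwise}
P\big(G_k(X)\ge G_j(X)\mid\text{class }j\big)\le\exp(-\kappa\,b_{\{j,k\}})\qquad\text{for all }j\ne k.
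\end{equation}
Its error is at most $K(2KR^*)^{1/(6K^2)}$. If $d\ge K$, it is also at most $K(2KR^*)^{\alpha/12}$,
with $\alpha$ as in \eqref{eq:main}. That is, even scalar descriptors give a guarantee that depends
neither on the dimension nor on the correlations.
\end{fact}

\begin{proof}
When $\mu_j\ne\mu_k$, the maximum defining $u_{\{j,k\}}$ is attained at
$(\Sigma_j+\Sigma_k)^{-1}(\mu_j-\mu_k)$. Split these vectors, one for each pair, into at most
$\lceil K^2/(2m)\rceil$ sets of size at most $m$. For each set take a descriptor whose row space is its
span, and give it weight $\kappa$. Give each $F_e$ of Fact~\ref{f:pair} the weight
$\kappa q_e(K-1)/\eta$. The total weight is less than $1$, so we can increase the weights to positive
rationals $w_B$ whose sum is at most $1$. By construction and Fact~\ref{f:share},
\[
\sum_Bw_B\,b_e(B)\ge\kappa u_e+\kappa v_e=\kappa b_e\qquad\text{for every pair }e.
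\]
Put $G_k(x)=\sum_Bw_B\log p_{B,k}(Bx)$. By the inequalities of Markov and H\"older, the probability
in \eqref{eq:pairwise} is at most
\[
\E\Big[\prod_B\Big(\frac{p_{B,k}(BX)}{p_{B,j}(BX)}\Big)^{w_B/2}\ \Big|\ \text{class }j\Big]
\le\prod_B\exp\big(-w_Bb_{\{j,k\}}(B)\big),
\]
which proves \eqref{eq:pairwise}. If some $F_e$ has dimension above $m$, its density factorizes in every
class, and we replace it by its rows without changing $G_k$. Clearing denominators and repeating
descriptors then gives a plain rule of width $m$.

Let $b=\min_eb_e$, attained by two classes with densities $p$ and $p'$. The error of the rule is at
most $K\exp(-\kappa b)$. By Cauchy--Schwarz,
\[
\exp(-2b)\le\int\min(p,p')\int\max(p,p')\le 2KR^*,
\]
so the error is at most $K(2KR^*)^{\kappa/2}$. The claimed bounds are trivial if $2KR^*>1$, so it
remains to bound $\kappa$ below. Since $K/\eta=\min\{2K^2,Kd/m\}$, we always have $1/\kappa\le3K^2$.
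If $d\ge K$, then $\lceil K^2/(2m)\rceil\le K/\eta$, and $\kappa\ge\eta/(2K)\ge\alpha/6$.
\end{proof}

We turn to the examples. Their classes come in groups, and each group has its own coordinates.

\begin{definition}\label{d:coord}
Let $d\ge2$, number the coordinates from $0$ to $d-1$, and identify $f\in\R^d$ with the polynomial
$f(\xi)=\sum_if_i\xi^i$. For $0<\tau<1$ and a positive integer $a$, define the invertible linear maps
\[
J_af=\Big(\tau^i\frac{f^{(i)}(a)}{i!}\Big)_{0\le i<d},\qquad z_a(x)=(J_a^\top)^{-1}x,
\]
so that $f^\top x=(J_af)^\top z_a(x)$. For a subspace $U\subseteq\R^d$, let $P_a(U)$ be the orthogonal
projection onto $J_aU$. Let $\Pi_s$ be the projection onto the first $s$ coordinates.

A class belongs to \emph{group} $a$ if, in that class, $z_a(X)$ has a law $N(\nu,\Gamma)$ that does
not depend on $\tau$, with $\Gamma\succeq I$.
\end{definition}

Two observations will be used in both examples.

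\smallskip\noindent(A)
Let $B$ have row space $U$, and write $P_a(U)=VV^\top$ with $V^\top V=I$. Then $Bx$ is an invertible
linear function of $V^\top z_a(x)$. So, for a class of group $a$, $p_{B,k}(Bx)$ is the density of
$N(V^\top\nu,V^\top\Gamma V)$ at $V^\top z_a(x)$, times a factor common to the classes of the group.

\smallskip\noindent(B)
Among finitely many classes, the group can be recovered from $X$ with error tending to $0$ as
$\tau\to0$. Indeed, let $Y_b=f^\top X$ for $f=(\xi-b)^{d-1}$. In group $a$, $Y_a$ is $\tau^{d-1}$ times
the last coordinate of $z_a(X)$. For $b\ne a$, $Y_b$ is normal with variance at least
$(a-b)^{2(d-1)}\ge1$. With probability tending to $1$, then, $a$ is the only index $b$ with
$|Y_b|\le\sqrt\tau$.

\begin{fact}\label{f:design}
Fix $d\ge2$ and $r\ge1$. If $\tau$ is small enough, then for every subspace $U\subseteq\R^d$ of
dimension $n\ge1$ and every $1\le s\le d$,
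\begin{equation}\label{eq:design}
\sum_{a=1}^r\Big(\min(n,s)-\tr\big(P_a(U)\Pi_s\big)\Big)\le\frac{nd}{|s-n|+1}.
\end{equation}
The summands are nonnegative and the bound does not depend on $r$. That is, in most groups a
descriptor sees little besides the first coordinates.
\end{fact}

\begin{proof}
Nonnegativity holds because $P_a(U)$ and $\Pi_s$ are orthogonal projections of ranks $n$ and $s$.

Fix $U$ and $s$. Let $T_af$ be the vector of the first $s$ Taylor coefficients of $f$ at $a$, and let
$\rho_a$ be the rank of $T_a$ on $U$. We count zeros as in \cite{GK}. The Wronskian
$W=\det(f_i^{(j-1)})_{i,j\le n}$ of a basis $f_1,\dots,f_n$ of $U$ is a nonzero polynomial of degree at most
$n(d-1)$, and a change of basis multiplies it by a nonzero constant. Choose a basis whose orders of
vanishing at $a$ are $o_1<\dots<o_n$. Exactly $\rho_a$ of these orders are below $s$. Thus
$o_i-(i-1)$ is nonnegative for all $i$, and is at least $s-\rho_a$ for $i>\rho_a$. Expanding the
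determinant, $W$ vanishes at $a$ to order at least
\[
\sum_i\big(o_i-(i-1)\big)\ge(n-\rho_a)(s-\rho_a)\ge\big(\min(n,s)-\rho_a\big)\big(|s-n|+1\big).
\]
Summing over $a$ gives
\begin{equation}\label{eq:count}
\sum_{a=1}^r\big(\min(n,s)-\rho_a\big)\le\frac{n(d-1)}{|s-n|+1}.
\end{equation}

Now suppose that \eqref{eq:design} fails for subspaces $U_\tau$ along a sequence $\tau\to0$. Passing to
a subsequence, $n$ and $s$ are constant and $U_\tau\to U$ in the Grassmannian. Fix $a$ and take a
subspace $U'\subseteq U$ of dimension $\rho_a$ on which $T_a$ is injective. Its orthogonal projections
$U'_\tau$ into $U_\tau$ converge to $U'$. Hence, for small $\tau$, they have dimension $\rho_a$, and
their unit vectors $f$ satisfy $\|T_af\|\ge c_1>0$. For such $f$,
\[
\|\Pi_sJ_af\|\ge c_1\tau^{s-1},\qquad\|(I-\Pi_s)J_af\|\le c_2\tau^s,
\]
with $c_1,c_2$ independent of $\tau$. So every unit vector $g\in J_aU'_\tau$ has
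$\|\Pi_sg\|^2\ge1-O(\tau^2)$. Computing the trace in an orthonormal basis of $J_aU_\tau$ that extends
one of $J_aU'_\tau$, we obtain $\liminf\tr(P_a(U_\tau)\Pi_s)\ge\rho_a$. Since $d-1<d$, \eqref{eq:count}
now shows that $U_\tau$ satisfies \eqref{eq:design} for small $\tau$, a contradiction.
\end{proof}

\begin{fact}\label{f:lower}
There are absolute constants $c,C>0$ with the following property. Let $K\ge2$, $0<\eps\le1/2$,
$d\ge\max\{K,10^4\log(1/\eps)\}$ and $1\le m\le d/2$. There is a Gaussian problem with $K$ classes in
$\R^d$, all of mean zero, such that $R^*\le\eps$ and every product rule of width $m$ has error at
least $c\,\eps^{C\alpha}$. That is, the exponent in Fact~\ref{f:upper} can be improved by no more than
a constant factor.
\end{fact}

\begin{proof}
We take $c=1/21600$ and $C=10^7$. If $K<128$ then $C\alpha\ge1$, and any problem with $R^*=\eps$ will do.
One with $\mu_k=0$ and $\Sigma_k=\sigma^kI$ exists by continuity in $\sigma\ge1$. So suppose that
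$r=\lfloor K/2\rfloor\ge64$.

\emph{The problem.} Put
\[
s=m+\lceil8d/r\rceil,\qquad s'=\lceil3d/4\rceil,\qquad t^2=\frac{180\log(1/\eps)}{d}.
\]
Then $s\le s'$ and $0<t\le1/6$. The projections $\Pi=\Pi_s$ and $\Lambda=I-\Pi_{s'}$ have orthogonal
ranges, and $\Lambda$ has rank at least $d/5$. Let
\[
H=t\Lambda+\frac{8t}{\sqrt r}\,\Pi,\qquad\text{so that }0\preceq H\preceq tI.
\]
For $a=1,\dots,r$, group $a$ has two classes, $(a,0)$ and $(a,1)$, in which $z_a(X)$ has the laws
$Q_0=N(0,I)$ and $Q_1=N(0,I+H)$. If $K$ is odd, add a class $(r+1,0)$. Since
\[
\varphi(1+t)=\frac14\log\Big(1+\frac{t^2}{4(1+t)}\Big)\ge\frac{t^2}{4(2+t)^2}\ge\frac{t^2}{36},
\]
the Bhattacharyya distance $b$ between $Q_0$ and $Q_1$ is at least $dt^2/180=\log(1/\eps)$. The best test
between them therefore has average error at most $\frac12\exp(-b)\le\eps/2$. Take $\tau$ so small that
Fact~\ref{f:design} holds and that the error in (B) is at most $\eps/2$. Then $R^*\le\eps$.

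\emph{What a rule sees.} Consider a product rule of width $m$. Let $B_i$ have dimension $n_i$ and row
space $U_i$, and rescale the scores so that $\sum_iw_in_i=1$. Fact~\ref{f:design}, applied with $s$
and with $s'$, gives
\[
\sum_{a=1}^r\sum_iw_i\tr\big(P_a(U_i)(I-\Pi)\big)\le\frac r8,\qquad
\sum_{a=1}^r\sum_iw_i\tr\big(P_a(U_i)\Lambda\big)\le4 .
\]
By Markov's inequality, at least $r/2$ groups $a$ satisfy both
\begin{equation}\label{eq:good}
\sum_iw_i\tr(P_i\Pi)\ge\frac12\qquad\text{and}\qquad\sum_iw_i\tr(P_i\Lambda)\le\frac{16}r,
\end{equation}
where $P_i=P_a(U_i)=V_iV_i^\top$. Fix such a group and write $z=z_a(X)$. By (A),
$G_{(a,1)}-G_{(a,0)}=\frac12(S-\theta)$ for some constant $\theta$, where
\[
S=z^\top Az,\qquad A=\sum_iw_iV_i\big(I-(I+V_i^\top HV_i)^{-1}\big)V_i^\top .
\]
As $y/2\le1-(1+y)^{-1}\le y$ on $[0,1]$, and $8tr^{-1/2}\Pi\preceq H\preceq tI$, we have
\[
\frac{4t}{\sqrt r}\sum_iw_iP_i\Pi P_i\ \preceq\ A\ \preceq\ t\sum_iw_iP_i .
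\]
The right inequality and \eqref{eq:good} give $\tr(\Lambda A)\le16t/r$. The matrix $P_i\Pi P_i$ has
rank at most $n_i$, so the left inequality and two uses of Cauchy--Schwarz give
\begin{align*}
\tr(\Pi A)&\ge\frac{4t}{\sqrt r}\sum_iw_i\tr\big((P_i\Pi P_i)^2\big)
\ge\frac{4t}{\sqrt r}\sum_iw_i\frac{(\tr P_i\Pi)^2}{n_i}\\
&\ge\frac{4t}{\sqrt r}\Big(\sum_iw_i\tr P_i\Pi\Big)^2\ge\frac t{\sqrt r}.
\end{align*}
In particular $A\ne0$ and $\tr(\Lambda A)\le16r^{-1/2}\tr(\Pi A)$. Hence
\[
\tr(HA)\le\gamma\tr(\Pi A),\qquad\text{where }\gamma=24t/\sqrt r\le1/2 .
\]
In terms of the law $Q=N(0,I+\gamma\Pi)$, this says that
\begin{equation}\label{eq:mimic}
\E_{Q_1}S\le\E_QS .
\end{equation}
So $Q$, which is close to $Q_0$, moves the mean of $S$ at least as far as $Q_1$ does.

\emph{The error.} Under $Q_1$ or $Q$, the variable $Y=S-\E S$ has the form $\sum_ia_i(g_i^2-1)$, with
$g_i$ independent standard normals and the $a_i$ not all zero. Thus
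$\E Y^4=3(\E Y^2)^2+48\sum_ia_i^4\le15(\E Y^2)^2$, and H\"older's inequality gives
$(\E|Y|)^2\ge\E Y^2/15$. The positive and negative parts of $Y$ both have mean $\E|Y|/2$. By
Cauchy--Schwarz, each of the events $Y>0$ and $Y<0$ has probability at least $1/60$.

If $\theta\ge\E_{Q_1}S$, class $(a,1)$ is misclassified with probability at least
$Q_1(S<\theta)\ge1/60$. Otherwise \eqref{eq:mimic} gives $Q(S>\theta)\ge1/60$. Since
$\E_{Q_0}(dQ/dQ_0)^2=(1-\gamma^2)^{-s/2}$, Cauchy--Schwarz shows that class $(a,0)$ is misclassified with
probability at least
\[
Q_0(S>\theta)\ge Q(S>\theta)^2(1-\gamma^2)^{s/2}\ge\frac{\exp(-\gamma^2s)}{3600}.
\]
One of the two cases occurs in each of at least $r/2\ge K/6$ groups, so the error of the rule is at
least $c\exp(-\gamma^2s)$. Finally, using $d\ge r\ge K/3$,
\[
\frac{\gamma^2s}{\log(1/\eps)}=576\cdot180\,\frac{s}{rd}
\le576\cdot180\,\frac1r\Big(\frac md+\frac9r\Big)\le576\cdot180\cdot81\,\alpha\le C\alpha .
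\qedhere
\]
\end{proof}

\begin{fact}\label{f:total}
For every $d\ge2$ and $0<\eps<1$ there is a Gaussian problem in $\R^d$ such that $R^*\le\eps$ and every
product rule of width $d-1$ has error at least $1-\eps$. That is, without a bound on the number of
classes, not even one dimension can be spared.
\end{fact}

\begin{proof}
Choose $T>0$ such that a standard normal variable exceeds $T/2$ in absolute value with probability at
most $\eps/2$. Put
\[
L=\Big\lceil\frac3\eps\Big\rceil,\qquad\delta=\frac{\eps}{21L},\qquad
r=\Big\lceil\frac3\eps\Big(2d+\frac{16T^2d^2}{\delta^2}\Big)\Big\rceil,\qquad
h=(\delta,0,\dots,0,T)^\top .
\]
For $1\le a\le r$ and $0\le\ell<L$, let $z_a(X)$ have the law $N(\ell h,I)$ in class $(a,\ell)$.
Given $a$, the last coordinate of $z_a(X)$ determines $\ell$ with error at most $\eps/2$. By (B), we can
take $\tau$ so small that $R^*\le\eps$ and Fact~\ref{f:design} holds.

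Consider a product rule of width $d-1$ with row spaces $U_i$, scaled now so that $\sum_iw_i=1$. Let
$M_a=\sum_iw_iP_a(U_i)$, so that $0\preceq M_a\preceq I$. Fact~\ref{f:design} with $s=1$ and with
$s=d-1$ gives
\[
\sum_a\big(1-(M_a)_{0,0}\big)\le d,\qquad\sum_a(M_a)_{d-1,d-1}\le d^2 .
\]
Hence, for all but at most $2d+16T^2d^2/\delta^2\le\eps r/3$ groups, the matrix $M=M_a$ satisfies
\[
M_{0,0}\ge\frac12\qquad\text{and}\qquad M_{d-1,d-1}\le\Big(\frac{\delta}{4T}\Big)^2 .
\]
Fix such a group. Positivity of $M$ gives $|M_{0,d-1}|\le\delta/(4T)$, and so
\[
\|Mh\|\ge(Mh)_0\ge\frac\delta4,\qquad h^\top Mh\le\Big(\frac{5\delta}4\Big)^2,\qquad
\rho:=\frac{h^\top Mh}{\|Mh\|}\le7\delta .
\]
By (A), with $z=z_a(X)$, the score $G_{(a,\ell)}$ equals $-\frac12z^\top Mz+\ell\,z^\top Mh$ plus a
constant depending on $\ell$. The class of highest score within the group is therefore almost surely
unique, and is a function of $Y=z^\top Mh/\|Mh\|$.

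In class $(a,\ell)$ we have $Y\sim N(\ell\rho,1)$, which is within total variation distance $L\rho$ of
$N(0,1)$. Averaged over $\ell$, the probability that the true class has the highest score in its group
is thus at most $1/L+L\rho\le2\eps/3$. Adding the exceptional groups, the rule is correct with probability
at most $\eps$.
\end{proof}

%------------------------------------------------------------------
\section{Discussion}
%------------------------------------------------------------------

Facts~\ref{f:upper} and~\ref{f:lower} measure how far the equivalence between product and
concatenation in \cite{Cicconet} extends when the descriptors can be redesigned. For a bounded number of
classes, a small MAP error always yields a small error for some product of scalar classifiers. The
worst-case exponent, however, falls as $1/K^2$, and in high dimension its order is the same for all
widths $m\le d/K$. Descriptors of half the full dimension raise it only to order $1/K$.

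The two factors of $K$ have different origins, both visible in the proof of Fact~\ref{f:lower}. In a
typical group, the informative coordinates receive a share $O(1/K)$ of the total weight, while half of
the weight is crowded into $O(m+d/K)$ weakly informative coordinates. Facts~\ref{f:share}
and~\ref{f:pair}, respectively, show that nothing worse can happen.

The lower bounds hold for every list of descriptors, hence also for random lists such as those of
\cite{Deb}. They involve no estimation error. Nor do they come from a lack of information, since the
descriptors may jointly determine $X$. The loss comes from using one product of marginal densities for
all comparisons: a separate product of scalar classifiers for each pair of classes reproduces the MAP
decision exactly.

Our examples use ill-conditioned covariances, and we have not tried to optimize the constants, which
are large. We have not determined the order of the exponent for $d/2<m<d$, nor for fixed $d$ as
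$\eps\to0$.

\end{document}
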